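\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Distributed Power Control and Coding-Modulation Adaptation for Every Path-Loss Exponent using Interference Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed algorithms for power control and coding-modulation adaptation often make interference local by bounding the contribution of distant transmitters. When the path-loss exponent does not exceed the dimension, as in free space, this bound diverges with the size of the network. We show that bounded neighborhoods still suffice if the nodes measure the interference. Consider $n$ links of at most unit length, placed arbitrarily in $\mathbb R^d$, with a finite rate table, no peak power limit, and any path-loss exponent $\alpha>0$. We give an algorithm whose expected weighted sum rate is at least $1-\varepsilon$ times the best that is achievable when all SINR thresholds are raised by the factor $1+\varepsilon$. It uses shared randomness and $O(\varepsilon^{-5}\log(n/\varepsilon))$ slots of inexact interference measurements. Control messages stay inside cells whose diameter is independent of $n$, though exponential in a power of $1/\varepsilon$. Communication and computation inside a cell are not charged. The algorithm stabilizes a $1-3\varepsilon$ fraction of the capacity region with the same SINR margin. It rests on a hidden convexity: the whole interaction between cells reduces, with little loss, to one semidefinite constraint, over which the cells can optimize by transmitting and listening. For lattice networks with $\alpha<d$, we also show that local algorithms without measurements lose a factor $\Omega(\log n)$ in weighted sum rate, and we find the exact asymptotic capacity for continuous traffic profiles.
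\end{abstract}

\section{Introduction}

The rate of a wireless link depends on its own transmit power, on the powers of all other links, and on its coding-modulation scheme. A controller that repeatedly maximizes the queue-weighted sum of the rates is throughput optimal \cite{TE}. This MaxWeight problem couples all links and is neither convex nor continuous. For arbitrary channel gains, high throughput, low delay and low complexity are incompatible under standard complexity assumptions \cite{STT}. We ask how well the problem can be solved, quickly and in a distributed way, when the gains come from geometry.

One line of work uses Markov chain Monte Carlo methods \cite{JW,NTS}. Zhou, Wu and Ying \cite{ZWY} brought these methods to the signal-to-interference-and-noise-ratio (SINR) model with continuous powers and finitely many rates. In their algorithm, a node exchanges messages within a neighborhood, replaces all other interference by a fixed upper bound, and runs an annealed Gibbs sampler. Their guarantee is asymptotic in the running time and concerns the rates computed from that bound. They leave open how the neighborhood and the running time should be chosen. Chaporkar and Proutiere \cite{CP} use interference measurements in place of messages, also with asymptotic guarantees. Jeon and Ji \cite{JJ} study scheduling with an approximation of the interference from outside the neighborhood.

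A second line of work gives finite-time guarantees. For geometric conflict graphs, partitioning the network yields a $1-\varepsilon$ approximation \cite{HM,SR}. In the SINR model with power control and flexible rates, Kesselheim \cite{Kes} gives a centralized $O(\log n)$ approximation in every metric space. When the path-loss exponent exceeds the dimension, the factor can be made doubly logarithmic in the diversity of the links \cite{AHT}. Fast distributed algorithms for related SINR problems lose constant or larger factors \cite{AHM,HHMW,PV}, although they need neither the SINR margin nor the control channel used here.

Bounding the distant interference, or cutting the network into independent pieces, is accurate only when that interference is small. On a lattice in $\mathbb R^d$ with path loss $t^{-\alpha}$, its worst case diverges whenever $\alpha\le d$. This includes free space in the plane, and every exponent up to $3$ in space. For any fixed neighborhood, the rates computed from the bound in \cite{ZWY} then vanish in large networks.

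This paper treats all exponents at once. We assume Euclidean distances, links of at most unit length, a finite rate table and no peak power limit. Our results are as follows.
\begin{itemize}
\item We give a distributed algorithm that attains, in expectation, a $1-\varepsilon$ fraction of the MaxWeight optimum with SINR margin $1+\varepsilon$ (Theorem~\ref{thm:main}). It works for every $\alpha>0$, every placement and every queue vector, and also for smooth multi-slope path loss. It needs shared randomness, a control channel inside cells of bounded diameter, and $O(\varepsilon^{-5}\log(n/\varepsilon))$ slots of measurements with relative error of order $\varepsilon$. Computation inside a cell is unrestricted, and no message passes between cells. To our knowledge, no earlier distributed algorithm achieves a ratio close to one in polylogarithmically many slots when $\alpha\le d$.

\item The algorithm stabilizes a $1-3\varepsilon$ fraction of the capacity region with the same margin. For bounded i.i.d.\ arrivals and fixed $\varepsilon$, the traffic-weighted mean queue length is $O(\log n)$ (Theorem~\ref{thm:stable}).

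\item On lattices with $\alpha<d$, measurements are necessary. With bounded neighborhoods, any algorithm that chooses its powers without them loses a factor $\Omega(\log n)$ in the MaxWeight problem (Theorem~\ref{thm:blind}). On the same lattices, the capacity for a continuous positive traffic profile is given asymptotically by the norm of a Riesz potential operator (Theorem~\ref{thm:riesz}).
\end{itemize}

The main idea is that the two difficulties of the problem occur at different scales. The non-convex part can be confined to cells of bounded size, and the global part is convex. A cell is described by its \emph{load}, the power it emits per unit of interference it tolerates. After a small artificial self-interference is added, the gain matrix between cells is positive semidefinite, so the feasible loads form a convex set. A random choice of the cell size makes the added term harmless.

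Several tools are borrowed. Mixtures of Gaussians are positive definite by Schoenberg \cite{Sch}. Convexity of the spectral radius under diagonal scaling of a positive semidefinite matrix is classical; see \cite{Fri} and \cite[Theorem 1.1]{DDZ}. Such convexity has been used as a hypothesis for sum-rate maximization \cite{KC}, whereas here it is obtained for every placement. The shifted grid comes from \cite{HM}. Our inner iteration is the multiplicative update of \cite{DM}, analyzed with an entropy potential in the spirit of \cite{Egg}. The outer iteration is online gradient descent \cite{Zin}, and the final power computation is a variant of \cite{FM}. General parallel solvers for packing semidefinite programs \cite{PTZ,ALO} use matrix exponentials. The channel supplies only inexact products with nonnegative vectors, so we give a solver that needs nothing more.

\section{System Model}\label{sec:model}

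The network has $n$ single-hop links, and time is slotted. Link $i$ has a transmitter at $a_i\in\mathbb R^d$ and a receiver at $b_i\in\mathbb R^d$, with $|a_i-b_i|\le 1$. No transmitter is located exactly at a receiver. There is no other restriction on the placement or its density.

The gain from link $j$ to link $i$ is $g_{ji}=g(|a_j-b_i|)$. The function $g:(0,\infty)\to(0,\infty)$ satisfies
\begin{align}
g(t)&=\int_{[0,\infty)} e^{-vt^2}\mu(dv) &&\text{for a positive measure }\mu, \label{P1}\\
(t/t')^{\alpha}&\le g(t')/g(t)\le (t/t')^{\alpha_0} &&\text{for }1\le t\le t', \label{P2}
\end{align}
where $0<\alpha_0\le\alpha$. The main example is $t^{-\alpha}=\Gamma(\alpha/2)^{-1}\int_0^\infty v^{\alpha/2-1}e^{-vt^2}dv$, for any $\alpha>0$. Another is the two-slope law $t^{-2}(1+t^2/t_0^2)^{-1}$, which has $\alpha_0=2$ and $\alpha=4$ for every breakpoint $t_0$.

Link $i$ may use any power $p_i\ge0$. With noise power $N>0$,
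\[
\mathrm{SINR}_i=\frac{p_ig_{ii}}{N+I_i},\qquad I_i=\sum_{j\ne i}p_jg_{ji}.
\]
There are finitely many coding-modulation schemes. Scheme $m$ has a threshold $\gamma_m>0$ and carries a positive integer number $\rho_m$ of bits per slot. We write $\gamma_{\min}$, $\gamma_{\max}$ and $\rho_{\max}$ for the extreme values. A link is either silent or active with some scheme $m_i$. Its rate is $r_i=\rho_{m_i}$ if it is active and $\mathrm{SINR}_i\ge\gamma_{m_i}$. Otherwise $r_i=0$.

Let $\mathcal R_\varepsilon$ be the set of rate vectors that can be realized with $\mathrm{SINR}_i\ge(1+\varepsilon)\gamma_{m_i}$ on every active link, and let $\Lambda_\varepsilon$ be its convex hull. Then $\Lambda_0$ is the usual capacity region \cite{TE}. Doubling all powers strictly increases every positive SINR, so in each fixed network $\Lambda_\varepsilon=\Lambda_0$ for all small enough $\varepsilon$. For a vector $\mathbf q$ of nonnegative integer queue lengths, our benchmark is
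\begin{equation}\label{opt}
\OPT_\varepsilon(\mathbf q)=\max_{\mathbf r\in\mathcal R_\varepsilon}\sum_i q_ir_i .
\end{equation}

\section{Algorithm}

Three obstacles stand in the way of a local solution of \eqref{opt}.
\begin{enumerate}
\item Distant links may cause most of the interference, so a neighborhood cannot be optimized on its own.
\item Time sharing between network-wide configurations may be needed, and a node sees only a small part of a configuration.
\item The nodes have only a few inexact measurements from which to learn about the rest of the network.
\end{enumerate}
We handle the first two by reducing \eqref{opt} to a convex program, and the third by a multiplicative iteration that tolerates relative errors.

Fix $\varepsilon\in(0,1)$. Let $M_1,M_2,M_3\ge1$ be sufficiently large constants, chosen in this order and depending only on $d,\alpha,\alpha_0$. In this section and its proofs, constants in $O(\cdot)$ have the same dependence. Put
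\begin{gather*}
\delta=\varepsilon/25,\qquad \ell_0=dM_1\delta^{-2}+\gamma_{\max}^{1/\alpha_0},\qquad
\sigma=\delta^{d+2\alpha+3}/M_2,\qquad J=\lceil M_3\delta^{-(d+4\alpha+5)}\rceil,\\
T=\left\lceil\frac{\log(3n/\delta)}{\log(1+\delta)}\right\rceil,\qquad S=\lceil\delta^{-4}\rceil,\qquad T'=\lceil T/\delta\rceil .
\end{gather*}

\subsection{Cells and Virtual Gains}

Choose $\ell$ uniformly from $\{2\ell_0,4\ell_0,\dots,2^J\ell_0\}$, and tile $\mathbb R^d$ by cubes of side $\ell$ with a uniformly random shift. Put
\[
s=\delta\ell/d,\qquad \Delta=M_1\ell/\delta .
\]

\begin{definition}
The \emph{cell} of a cube is the set of links whose transmitters lie in the cube at distance at least $s/2$ from its boundary. Empty cells are ignored. Each cell $C$ designates one of its links as its \emph{leader}, and $o_C$ is the position of the leader's transmitter. Cells $C$ and $D$ are \emph{near} if $|o_C-o_D|\le\Delta$, and \emph{far} otherwise.
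\end{definition}

A given link belongs to no cell with probability at most $ds/\ell=\delta$. Such links stay silent. The \emph{virtual gain matrix} $K$ is
\[
K_{CD}=g(|o_C-o_D|)\quad(C\ne D),\qquad K_{CC}=K_0:=M_0\,g(s),
\]
where $M_0=e+\sum_{k\ge1}(2k+3)^de^{1-k^2}$. Its diagonal is the artificial self-interference.

\begin{lemma}\label{lem:K}
The matrix $K$ has the following properties.
\begin{enumerate}
\item[(a)] It is positive semidefinite, with entries in $(0,K_0]$.
\item[(b)] $K_{CD}K_{DD'}\le 2^\alpha K_0K_{CD'}$ for all cells $C,D,D'$.
\item[(c)] Let $i\in C$ and $j\in D\ne C$. The ratio $g_{ji}/K_{CD}$ is within a factor $1+\delta$ of one if the cells are far, and is $O(\delta^{-2\alpha})$ if they are near. It is within a factor $(1+\delta)^{1/4}$ of one if $i$ and $j$ are leaders. Each cell has $O(\delta^{-d})$ near cells.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:K}.
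\end{proof}

\subsection{Loads and the Convex Program}

Let $\hat\chi=\sigma/K_0$, so that $K_0\hat\chi\le1$.

\begin{definition}
A \emph{local configuration} of a cell $C$ consists of a set of active links, their schemes, and numbers $h_i\ge0$ for $i\in C$, zero on silent links, such that $\sum_{i\in C}h_i\le\hat\chi$ and
\[
h_ig_{ii}\ge\gamma_{m_i}\Big(1+\sum_{j\in C\setminus\{i\}}h_jg_{ji}\Big)\quad\text{for every active }i.
\]
Its \emph{load} is $\sum_{i\in C}h_i$. Its \emph{value} is the sum of $q_i\rho_{m_i}$ over the active links.
\end{definition}

If noise plus interference from outside $C$ is at most $\xi$ at every receiver of $C$, then the powers $\xi h_i$ deliver the full value.

Let $W_C(x)$ be the largest expected value of a random local configuration whose expected load is at most $x$. There are finitely many choices of schemes, and the least load of each is given by a linear program. Hence $W_C$ is concave, nondecreasing and piecewise linear. It vanishes at $0$ and is constant beyond $\hat\chi$. Its supporting lines are found by maximizing value minus a multiple of load, which is the power-penalized objective of \cite{ZWY} on one cell.

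Call the linear pieces of $W_C$ with slope at least $\delta/\hat\chi$ the \emph{segments} of $C$. Denote their set by $\mathcal S_C$, and let segment $k$ have slope $w_k$ and length $c_k$. Then $\sum_{k\in\mathcal S_C}c_k\le\hat\chi$, and
\begin{equation}\label{seg}
(1-\delta)W_C(x)\le\max\Big\{\sum_{k\in\mathcal S_C}w_kx_k:\ 0\le x_k\le c_k,\ \sum_{k\in\mathcal S_C}x_k\le x\Big\}\le W_C(x).
\end{equation}
Indeed, the maximum equals $W_C(x)$ until the segments are used up. The omitted pieces add at most $\delta$, and $W_C(\hat\chi)\ge1$ unless $W_C\equiv0$.

The set of feasible load vectors is
\[
\X=\{\chi\ge0:\ K^{1/2}\diag(\chi)K^{1/2}\preceq I\}.
\]
Equivalently, all eigenvalues of $\diag(\chi)^{1/2}K\diag(\chi)^{1/2}$ are at most one.

\begin{lemma}\label{lem:X}
Let $K$ be any positive semidefinite matrix with positive entries. Then $\X$ is convex, and $0\le\chi'\le\chi\in\X$ implies $\chi'\in\X$. If $\chi\ge0$ and some nonzero $Z\ge0$ satisfies $\chi_C(KZ)_C\le Z_C$ for all $C$, then $\chi\in\X$.
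\end{lemma}
\begin{proof}
The matrix in the definition is linear and monotone in $\chi$, which gives the first two claims. For any symmetric matrix $H$ with nonnegative entries, any $z>0$ and any real vector $f$, the inequality $2f_kf_l\le f_k^2z_l/z_k+f_l^2z_k/z_l$ gives Schur's test
\begin{equation}\label{schur}
f^{\top}Hf\le\sum_kf_k^2\,(Hz)_k/z_k .
\end{equation}
The hypothesis forces $\chi_C=0$ wherever $Z_C=0$. Apply \eqref{schur} on the support of $Z$ with $f_C=\sqrt{\chi_C}\,\phi_C$. It gives $f^\top Kf\le|\phi|^2$ for every $\phi$.
\end{proof}

For a vector $x$ indexed by the segments of all cells, write $X_C=\sum_{k\in\mathcal S_C}x_k$. The cells jointly solve the convex program
\begin{equation}\label{cp}
V^*=\max\Big\{\sum_kw_kx_k:\ 0\le x_k\le c_k,\ X\in\X\Big\}.
\end{equation}

\subsection{Required Information}\label{sec:info}

We make the following assumptions.
\begin{itemize}
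\item All nodes know $n$, $N$, $d$, $g$, $\varepsilon$ and the rate table. They share the random choice of the tiling and of one index $\tau$.
\item As in \cite{ZWY}, nearby nodes have a control channel. A leader uses it once to collect the queue lengths and gains inside its cell, and once to announce its decision. The leader's receiver also reports each measurement to its own transmitter. We do not charge for these exchanges or for computation at a leader.
\item In one slot, the receiver of a leader $i$ can measure $N+I_i$ within a factor $1+\varepsilon/200$. The errors are arbitrary, except that they do not depend on the random choices in step (5) below.
\end{itemize}

A \emph{probe} with a vector $Z\ge0$ is a slot in which the leader of each cell $C$ transmits with power $Z_C$ and all other links are silent. Each leader multiplies its measurement by $(1+\delta)^{1/2}$ and adds $K_0Z_C$. By Lemma~\ref{lem:K}(c), the resulting \emph{reading} $Y_C$ satisfies
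\begin{equation}\label{probe}
N+(KZ)_C\le Y_C\le(1+\delta)\big(N+(KZ)_C\big).
\end{equation}
No node needs to know an off-diagonal entry of $K$.

\subsection{Distributed Probing Algorithm}

Each leader keeps the variables of its own segments. Let $B=N^2\hat\chi/\delta^5$.
\begin{enumerate}
\item[(1)] {\bf Cell formation:} Draw the tiling. Each leader computes $W_C$ and its segments, and sets $\beta_k^1=1$ for each segment.

\item[(2)] {\bf Load negotiation:} Repeat the following for $\nu=1,\dots,S$.
\begin{enumerate}
\item[(i)] Set $\omega_k=\sqrt{B\beta_k^\nu w_k}$ and $z_k^0=\omega_kc_k/\delta$.
\item[(ii)] For $t=0,\dots,T-1$, probe with $Z_C=\sum_{k\in\mathcal S_C}z_k^t$. For $k\in\mathcal S_C$, set
\[
y_k^t=Y_C+\delta z_k^t/c_k,\qquad x_k^t=z_k^t/y_k^t,\qquad z_k^{t+1}=\omega_kx_k^t .
\]
\item[(iii)] Let $\bar x_k^\nu$ be the average of $x_k^0,\dots,x_k^{T-1}$. Let $\beta_k^{\nu+1}$ be the point of $[\delta^2,1]$ closest to $\beta_k^\nu+\delta^3(1-\bar x_k^\nu/c_k)$.
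\end{enumerate}

\item[(3)] {\bf Load selection:} Let $\bar x_k$ be the average of $\bar x_k^1,\dots,\bar x_k^S$. Set $\chi_C=\sum_{k\in\mathcal S_C}\min\{\bar x_k,c_k\}$.

\item[(4)] {\bf Interference estimation:} Set $u_C^0=N$. For $t=0,\dots,T'-1$, probe with $Z_C^t=\chi_Cu_C^t/(1+\delta)^2$ and set $u_C^{t+1}=\max\{u_C^t,Y_C\}$.

\item[(5)] {\bf Transmission:} Draw a common $\tau$ uniformly from $\{0,\dots,T'-1\}$, and set $\xi_C=(1+5\delta)u_C^\tau$. Independently of the other cells, $C$ draws a local configuration from a distribution that attains $W_C(Z_C^\tau/\xi_C)$. Its links use the schemes of this configuration and the powers $p_i=\xi_Ch_i$.
\end{enumerate}

{\bf Example:} Take two cells with $K_{12}=1/2$, and ignore the noise, the load cap and the terms in $\delta$. With a zero diagonal, the loads would be feasible when $\chi_1\chi_2\le4$, which is not a convex condition. With $K_0=1$, the set $\X$ consists of the $\chi\in[0,1]^2$ with $(1-\chi_1)(1-\chi_2)\ge\chi_1\chi_2/4$, and it is convex. If both cells probe with power $1$, both read $3/2$. The ratios $(2/3,2/3)$ of power to reading maximize $\chi_1+\chi_2$ over $\X$.

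\subsection{Analysis}

The analysis has three steps. The first shows that the convex program loses little against the original problem.

\begin{lemma}\label{lem:relax}
Over the random tiling, $\E V^*\ge(1-3\delta)\OPT_\varepsilon(\mathbf q)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:relax}.
\end{proof}

The second shows that probing solves the convex program.

\begin{lemma}\label{lem:solve}
For every tiling and all readings that satisfy \eqref{probe}, the vector $\chi$ of step (3) lies in $\X$, has entries at most $\hat\chi$, and satisfies $\sum_CW_C(\chi_C)\ge(1-11\delta)V^*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:solve}.
\end{proof}

The third shows that independent choices in the cells can replace network-wide time sharing.

\begin{lemma}\label{lem:round}
Conditionally on steps (1)--(4), $\E\sum_iq_ir_i\ge(1-9\delta)\sum_CW_C(\chi_C)$. Moreover, $u_C^t\le2\sqrt n\,N/\delta$ for all $C$ and $t$.
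\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\begin{thm}\label{thm:main}
Assume the model of Section~\ref{sec:model} and the information of Section~\ref{sec:info}. For every $\varepsilon\in(0,1)$, every placement and every $\mathbf q$, the actual rates produced by the algorithm satisfy
\[
\E\sum_iq_ir_i\ge(1-\varepsilon)\,\OPT_\varepsilon(\mathbf q).
\]
The algorithm uses $T_0=ST+T'=O(\varepsilon^{-5}\log(n/\varepsilon))$ probes. No message passes between cells, and every cell has diameter at most
\[
\big(1+\gamma_{\max}^{1/\alpha_0}\big)\exp\big(O(\varepsilon^{-(d+4\alpha+5)})\big).
\]
\end{thm}
\begin{proof}
Lemmas~\ref{lem:relax}--\ref{lem:round} give the factor $(1-3\delta)(1-11\delta)(1-9\delta)\ge1-23\delta\ge1-\varepsilon$. The number of probes follows from the definitions of $S$, $T$ and $T'$. The nodes of a cell lie within distance $\sqrt d\,2^J\ell_0+2$ of each other.
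\end{proof}

To serve queues, group time into super slots of $\Theta=\lceil T_0/\varepsilon\rceil$ slots. In super slot $l$, run the algorithm on the initial queue lengths $\mathbf q(l)$, and use its output in the remaining $\Theta-T_0$ slots. Bits that arrive during a super slot wait for the next one. Bits whose transmission fails stay in the queue.

\begin{thm}\label{thm:stable}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon<1/3$. Suppose that the arrival vectors are i.i.d.\ over slots, have integer entries in $[0,A_{\max}]$, and have mean $\lambda\in(1-3\varepsilon)\Lambda_\varepsilon$, $\lambda\ne0$. Then every queue has bounded time-average mean, and
\[
\limsup_{L\to\infty}\frac1L\sum_{l<L}\frac{\sum_i\lambda_i\E q_i(l)}{\sum_i\lambda_i}
\le\frac{(2\rho_{\max}+A_{\max})\Theta}{2\varepsilon}
=O\big((\rho_{\max}+A_{\max})\,\varepsilon^{-7}\log(n/\varepsilon)\big).
\]
\end{thm}
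\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

{\em Remark 1:} The model has no peak power limit, but the powers used are polynomially bounded. In step (2), the Cauchy--Schwarz inequality gives $Z_C\le\sum_{k\in\mathcal S_C}\omega_kc_k/\delta\le N\hat\chi\delta^{-7/2}\sqrt{W_C(\hat\chi)}$. In steps (4) and (5), Lemma~\ref{lem:round} bounds all powers by $4N\hat\chi\sqrt n/\delta$. The cap $\hat\chi$ is bounded independently of $n$.

{\em Remark 2:} Computing $W_C$ by enumeration takes time exponential in the number of links of $C$. When the density of links is bounded, this is independent of $n$.

\section{Lattice Networks}

We now examine two situations in which distant interference dominates. Let $g(t)=t^{-\alpha}$ with $0<\alpha<d$. Place $n=L^d$ transmitters at the points of $s\{1,\dots,L\}^d$, where the spacing $s\ge3$ is now a fixed constant. Each receiver is at distance $1$ from its transmitter. Constants in this section may depend on $s$, $d$, $\alpha$ and the rate table, and $L\to\infty$.

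\subsection{Random Backlogs}

Call an algorithm \emph{blind} if each power $p_i$ depends only on $q_i$, on the positions of all nodes, and on shared randomness. Consider any algorithm that chooses its powers by exchanging messages within a fixed radius, without measuring interference, as in \cite{ZWY}. If $s$ exceeds that radius by more than $2$, the algorithm is blind, however long it runs.

\begin{thm}\label{thm:blind}
On the lattice, for every blind algorithm there is a nonzero $\mathbf q\in\{0,1\}^n$ with
\[
\E\sum_iq_ir_i=O(1/\log n)\,\OPT_1(\mathbf q).
\]
This holds even if the schemes are chosen after the actual SINRs are known.
\end{thm}
\begin{proof}
See Appendix~\ref{app:blind}.
\end{proof}

Since $\OPT_1\le\OPT_\varepsilon$, the probes cannot be removed from Theorem~\ref{thm:main}.

\subsection{Continuous Traffic Profiles}

Let $x_i=a_i/(sL)\in[0,1]^d$, and let $f$ be a continuous positive function on $[0,1]^d$. Let $\theta_L$ be the largest $\theta$ with $(\theta f(x_i))_i\in\Lambda_0$. Let $G_f$ be the operator on $L^2([0,1]^d)$ with kernel $\sqrt{f(x)f(y)}\,|x-y|^{-\alpha}$. Spectral methods were applied to power control on randomly thinned networks in \cite{MMB}. The next result optimizes over all schedules, and it needs no SINR margin.

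\begin{thm}\label{thm:riesz}
On the lattice, with $\kappa=\max_m\rho_m/\gamma_m$,
\[
\theta_L=(1+o(1))\,\frac{\kappa s^\alpha}{\|G_f\|}\,L^{\alpha-d}.
\]
Any fixed fraction less than one of this value is attained, for large $L$, by independent random access with one scheme and with fixed powers that are bounded independently of $L$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:riesz}.
\end{proof}

\section{Discussion and Conclusion}

The choice of the neighborhood and of the running time was left open in \cite{ZWY}. Without a peak power limit, and with an arbitrarily small SINR margin, we have shown that a neighborhood independent of $n$ and $O(\log n)$ probing slots suffice for every path-loss exponent. The fixed bound on distant interference is replaced by a measured estimate, and the sampler by a convex program.

Several restrictions remain. The cell diameter is far too large for direct use, and we do not know whether a polynomial in $1/\varepsilon$ suffices. We have not counted the cost of the control channel, which would be substantial for $\alpha<d$ if it shared the data band. A binding peak power limit destroys the scaling on which the notion of load depends, and our proof does not cover it. The proof also uses Euclidean path loss, and does not cover arbitrary shadowing. Finally, we do not know whether the number of probes can be $o(\log n)$.

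\appendices

\section{Proof of Lemma~\ref{lem:K}}\label{app:K}

Transmitters in different cells are at distance at least $s\ge M_1/\delta\ge2$. The function $g$ is nonincreasing by \eqref{P1}, so all entries of $K$ lie in $(0,K_0]$.

(a) As in Ewald summation, write $g=g_1+g_2$, where $g_1$ is the part of the integral \eqref{P1} with $v\le s^{-2}$. Gaussian kernels are positive semidefinite on $\mathbb R^d$, and hence so is the matrix $K'=(g_1(|o_C-o_D|))_{C,D}$. Its diagonal entries are $\mu([0,s^{-2}])\le e\,g(s)$. For $t\ge s$,
\[
g_2(t)=\int_{v>s^{-2}}e^{-v(t^2-s^2)}e^{-vs^2}\mu(dv)\le e^{1-t^2/s^2}g(s).
\]
By comparing volumes, at most $(2k+3)^d$ of the points $o_D$ have $ks\le|o_C-o_D|<(k+1)s$. The off-diagonal entries in any row of $K-K'$ are therefore nonnegative with sum at most $(M_0-e)g(s)$. The diagonal entries are at least this large. So $K-K'$ is symmetric and diagonally dominant, and it is positive semidefinite too.

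(b) If two of the cells coincide, the claim follows because all entries are at most $K_0$. Otherwise, one of $|o_C-o_D|$ and $|o_D-o_{D'}|$ is at least $|o_C-o_{D'}|/2\ge1$. The corresponding factor is at most $2^\alpha K_{CD'}$ by \eqref{P2}, and the other is at most $K_0$.

(c) The distances $|a_j-b_i|$ and $|o_C-o_D|$ differ by at most $3\sqrt d\,\ell$. For far cells the relative difference is at most $3\sqrt d\,\delta/M_1$. For leaders the distances differ by at most $1$, and the relative difference is at most $1/s\le\delta/M_1$. Both claims follow from \eqref{P2} when $M_1$ is large. For near cells, $|a_j-b_i|\ge s-1\ge s/2$, so
\[
g_{ji}\le g(s/2)\le(2\Delta/s)^\alpha g(\Delta)\le(2dM_1\delta^{-2})^\alpha K_{CD}.
\]
Finally, a ball of radius $\Delta$ meets $O(\delta^{-d})$ cubes. \qed

\section{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

Fix powers $p_i$ and schemes $m_i$ that attain \eqref{opt}, with $p_i=0$ on silent links. For an active link $i$, let
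\[
\Upsilon_i=p_ig_{ii}/\gamma_{m_i}\ge(1+\varepsilon)I_i
\]
be the noise plus interference that it tolerates. Define
\[
e_i=\frac2{\hat\chi}\sum_{j:\,|a_j-b_i|\le2\Delta}p_j ,
\]
where the sum includes $j=i$. This quantity depends on $\ell$ but not on the shift. We first show that it is small for most $\ell$.

By \eqref{P2},
\[
1/\hat\chi=M_0g(s)/\sigma\le M_0(2\Delta/s)^\alpha g(2\Delta)/\sigma=O(\delta^{-(d+4\alpha+3)})\,g(2\Delta).
\]
The $J$ possible values of $2\Delta$ exceed $\ell_0$ and double from one to the next. So \eqref{P2} gives, for every $t>0$,
\[
\sum_{\ell:\,2\Delta\ge t}g(2\Delta)\le\frac{g(\max\{t,\ell_0\})}{1-2^{-\alpha_0}} .
\]
Take $t=|a_j-b_i|$. For $j\ne i$ the numerator is at most $g_{ji}$. For $j=i$ it is $g(\ell_0)\le\ell_0^{-\alpha_0}g(1)\le g_{ii}/\gamma_{\max}$. Therefore
\[
\sum_\ell e_i=O(\delta^{-(d+4\alpha+3)})(I_i+\Upsilon_i)=O(\delta^{-(d+4\alpha+3)})\,\Upsilon_i .
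\]
When $M_3$ is large, this gives $\E e_i\le\delta^2\Upsilon_i$. Call an active link \emph{retained} if it belongs to a cell and $e_i\le\delta\Upsilon_i$. By Markov's inequality, each active link is retained with probability at least $1-2\delta$.

Now fix a tiling in which some link is retained. Put
\[
P_C=\sum_{j\in C}p_j,\qquad \xi_C^*=(KP)_C+P_C/\hat\chi>0 .
\]
Let $i\in C$ be retained. All transmitters of the cells near $C$, including $C$ itself, are within distance $\Delta+3\sqrt d\,\ell\le2\Delta$ of $b_i$. Since $K_{CD}\le K_0\le1/\hat\chi$,
\[
P_C/\hat\chi+\sum_{D\text{ near }C}K_{CD}P_D\le e_i .
\]
By Lemma~\ref{lem:K}(c), the far cells contribute to $\xi_C^*$ at most $1+\delta$ times their contribution to $I_i$. Hence
\[
\xi_C^*+\sum_{j\in C\setminus\{i\}}p_jg_{ji}\le(1+\delta)I_i+\delta\Upsilon_i\le\Big(\frac{1+\delta}{1+\varepsilon}+\delta\Big)\Upsilon_i\le\Upsilon_i .
\]
So the retained links of $C$, with their schemes and $h_i=p_i/\xi_C^*$, form a local configuration. Its load $\chi_C^*$ is at most $P_C/\xi_C^*\le\hat\chi$. Also $\chi_C^*(KP)_C\le P_C$, so $\chi^*\in\X$ by Lemma~\ref{lem:X}. By \eqref{seg},
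\[
V^*\ge(1-\delta)\sum_CW_C(\chi_C^*)\ge(1-\delta)\sum_{i\text{ retained}}q_i\rho_{m_i}.
\]
The bound on $V^*$ is trivial if no link is retained. Taking expectations proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:solve}}\label{app:solve}

We may assume that there is at least one segment. We begin with a single round of step (2).

\begin{lemma}\label{lem:inner}
In every round $\nu$, the cell sums of $\bar x^\nu$ form a vector in $\X$, and $0\le\bar x_k^\nu\le c_k/\delta$. For every $x^*$ that is feasible in \eqref{cp},
\[
\sum_k\beta_k^\nu w_k\bar x_k^\nu\ge(1-7\delta)\sum_k\beta_k^\nu w_kx_k^* .
\]
\end{lemma}

\begin{proof}
All $z_k^t$ are positive. Since $y_k^t\ge(KZ)_C$ for $k\in\mathcal S_C$, the cell sums of $x^t$ satisfy $X_C^t(KZ)_C\le Z_C$. So $X^t\in\X$ by Lemma~\ref{lem:X}. Since $y_k^t\ge\delta z_k^t/c_k$, we have $x_k^t\le c_k/\delta$, and hence $z_k^t\le z_k^0$ for all $t$. Averaging gives the first two claims.

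Define a matrix on the segments by
\[
H_{kl}=K_{CD}+(\delta/c_k)\mathbf 1_{k=l}\qquad(k\in\mathcal S_C,\ l\in\mathcal S_D).
\]
It is positive definite and has positive entries. We have $\omega_k^2\ge B\delta^2\cdot\delta/\hat\chi=N^2/\delta^2$, so \eqref{probe} gives
\begin{equation}\label{y}
(Hz^t)_k\le y_k^t\le(1+\delta)\big(\delta\omega_k+(Hz^t)_k\big).
\end{equation}
For the analysis, append one more iteration $t=T$ with exact readings.

\emph{An upper bound on the objective.} Let $z^*$ maximize $2\omega^\top z-z^\top Hz$ over $z\ge0$, and let $F>0$ be the maximum. The optimality conditions give
\[
Hz^*\ge\omega,\qquad \omega^\top z^*=z^{*\top}Hz^*=F .
\]
Let $x^*$ be feasible. The matrix $\diag(x^*)^{1/2}H\diag(x^*)^{1/2}$ is a sum of two symmetric parts. The part coming from $K$ has the same nonzero eigenvalues as $K^{1/2}\diag(X^*)K^{1/2}$, and the diagonal part has entries $\delta x_k^*/c_k\le\delta$. Its eigenvalues are thus at most $1+\delta$, and so are those of $H^{1/2}\diag(x^*)H^{1/2}$. It follows that
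\begin{equation}\label{dual}
\sum_k\omega_k^2x_k^*\le\sum_kx_k^*(Hz^*)_k^2\le(1+\delta)F .
\end{equation}

\emph{The value of an iterate.} Put $Q_t=z^{t\top}Hz^t$. By \eqref{schur} and \eqref{y},
\begin{equation}\label{primal}
Q_{t+1}\le\sum_k(\omega_kx_k^t)^2\,y_k^t/z_k^t=\sum_k\omega_k^2x_k^t .
\end{equation}

\emph{The starting point.} The vector that equals $c_k$ on $\mathcal S_C$ and zero elsewhere is feasible, because $K_0\hat\chi\le1$. By \eqref{dual}, $\sum_{k\in\mathcal S_C}\omega_k^2c_k\le2F$. The Cauchy--Schwarz inequality then gives $\sum_{k\in\mathcal S_C}z_k^0\le\sqrt{2F\hat\chi}/\delta$. There are at most $n$ cells, so
\begin{equation}\label{start}
Q_0\le2n^2FK_0\hat\chi/\delta^2+2nF/\delta\le4n^2F/\delta^2 .
\end{equation}

\emph{Progress.} The numbers $\pi_k=\omega_kz_k^*/F$ sum to one, and $z_k^t/z_k^{t+1}=y_k^t/\omega_k$. By Jensen's inequality,
\[
0\le\sum_k\pi_k\log\frac{z_k^0}{z_k^{T+1}}=\sum_{t=0}^T\sum_k\pi_k\log\frac{y_k^t}{\omega_k}\le\sum_{t=0}^T\log\frac{z^{*\top}y^t}F .
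\]
Because $H$ is positive definite, $z^{*\top}Hz^t\le\sqrt{FQ_t}$. With \eqref{y}, we obtain
\[
\prod_{t=0}^T(1+\delta)\big(\delta+\sqrt{Q_t/F}\big)\ge1 .
\]
By \eqref{start}, the factor with $t=0$ is at most $3n/\delta\le(1+\delta)^T$. The other $T$ factors therefore have geometric mean, and hence arithmetic mean, at least $(1+\delta)^{-1}$. Thus
\[
\frac1T\sum_{t=1}^T\sqrt{Q_t/F}\ge(1+\delta)^{-2}-\delta\ge1-3\delta .
\]
By Cauchy--Schwarz, the average of $Q_1,\dots,Q_T$ is at least $(1-6\delta)F$. Now \eqref{primal} and \eqref{dual} give
\[
\sum_k\omega_k^2\bar x_k^\nu\ge(1-6\delta)F\ge(1-7\delta)\sum_k\omega_k^2x_k^* .
\]
Dividing by $B$ completes the proof.
\end{proof}

We turn to the outer iteration. Fix a segment and drop its index. Let $v^\nu=\bar x^\nu/c\in[0,1/\delta]$, and let $\bar v$ be the average over the $S$ rounds. We claim that
\begin{equation}\label{regret}
\frac1S\sum_\nu\big(1+\beta^\nu(v^\nu-1)\big)\le(1+4\delta)\min\{\bar v,1\}.
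\end{equation}
The point $\beta^{\nu+1}$ is the projection of $\beta^\nu-\delta^3(v^\nu-1)$ onto $[\delta^2,1]$. So for every $b\in[\delta^2,1]$,
\[
\delta^3(\beta^{\nu+1}-b)(v^\nu-1)\le(\beta^{\nu+1}-b)(\beta^\nu-\beta^{\nu+1})\le\tfrac12\big((\beta^\nu-b)^2-(\beta^{\nu+1}-b)^2\big).
\]
In round $\nu$, the variable $\beta$ decreases by at most $\delta^3v^\nu$. It starts at its maximum, so its total increase is at most its total decrease. Hence $\sum_\nu|\beta^{\nu+1}-\beta^\nu|\le2\delta^3S\bar v$. Using $|v^\nu-1|\le1/\delta$ and $S\ge\delta^{-4}$, we get
\[
\frac1S\sum_\nu(\beta^\nu-b)(v^\nu-1)\le\frac\delta2(1-b)^2+2\delta^2\bar v .
\]
If $\bar v\le1$, take $b=1$. The left side of \eqref{regret} is then at most $(1+2\delta^2)\bar v$. If $\bar v>1$, take $b=\delta^2$. The left side is then at most $1+\delta/2+3\delta^2\bar v\le1+4\delta$. This proves \eqref{regret}.

Let $x^*$ be optimal in \eqref{cp}. Multiply \eqref{regret} by $w_kc_k$ and sum over $k$. Using $c_k\ge x_k^*$ and Lemma~\ref{lem:inner},
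\[
(1+4\delta)\sum_kw_k\min\{\bar x_k,c_k\}\ge\frac1S\sum_\nu\sum_k\big((1-\beta_k^\nu)w_kc_k+\beta_k^\nu w_k\bar x_k^\nu\big)\ge(1-7\delta)V^* .
\]
By \eqref{seg}, $\sum_CW_C(\chi_C)\ge(1-11\delta)V^*$. The vector $\chi$ is dominated by an average of points of $\X$, so it lies in $\X$. Finally, $\chi_C\le\sum_{k\in\mathcal S_C}c_k\le\hat\chi$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\emph{The estimates stay bounded.} Let $U=K^{1/2}\diag(\chi)^{1/2}$. Its operator norm is at most one because $\chi\in\X$. For $j\ge1$,
\[
(K\diag(\chi))^j\mathbf 1=K^{1/2}(UU^\top)^{j-1}U\diag(\chi)^{1/2}\mathbf 1 .
\]
Each row of $K^{1/2}$ has Euclidean norm $\sqrt{K_0}$, so each entry of this vector is at most $\sqrt{K_0n\hat\chi}\le\sqrt n$. Therefore
\[
\bar u=(1+\delta)N\sum_{j\ge0}(1+\delta)^{-j}(K\diag(\chi))^j\mathbf 1
\]
has entries at most $2\sqrt n\,N/\delta$. It satisfies $\bar u=(1+\delta)N\mathbf 1+(1+\delta)^{-1}K\diag(\chi)\bar u$. By \eqref{probe} and induction, $u^t\le\bar u$ for all $t$.

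Call $C$ \emph{settled} if $u_C^{\tau+1}\le(1+\delta)u_C^\tau$. The sequence $u_C^t$ is nondecreasing and lies between $N$ and $(1+\delta)^TN$. So at most $T$ values of $\tau$ violate this condition, and $C$ is settled with probability at least $1-\delta$. Fix $\tau$, and write $u=u^\tau$ and $Z=Z^\tau$. For a settled cell, \eqref{probe} gives
\begin{equation}\label{mean}
N+(KZ)_C\le(1+\delta)u_C .
\end{equation}

\emph{No single cell matters.} By Lemma~\ref{lem:K}(b) and \eqref{probe}, the readings of every probe satisfy $K_{CD}Y_D\le2^{\alpha+1}K_0Y_C$ for all $C,D$. The constant vector $u^0$ satisfies the same inequalities, and they are preserved by entrywise maxima. So they hold for $u$. Let $P_D$ be the total power of cell $D$ in step (5). The $P_D$ are independent, with $\E P_D\le Z_D$ and $P_D\le\hat\chi\xi_D\le2\hat\chi u_D$. Hence
\begin{equation}\label{small}
K_{CD}P_D\le2^{\alpha+2}\sigma u_C .
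\end{equation}

\emph{The interference is concentrated.} Let $C$ be settled. By Lemma~\ref{lem:K}(c) and \eqref{small}, the other near cells cause interference at most $O(\delta^{-d-2\alpha})\sigma u_C$ at any receiver of $C$. The constant here does not depend on $M_2$, so this is at most $\delta u_C$ when $M_2$ is large.

The far cells cause interference at most $(1+\delta)\Phi$, where $\Phi=\sum_{D\text{ far from }C}K_{CD}P_D$. By \eqref{mean} and \eqref{small}, again for large $M_2$,
\[
N+\E\Phi\le(1+\delta)u_C,\qquad \mathrm{Var}\,\Phi\le2^{\alpha+2}\sigma u_C\,\E\Phi\le\delta^3u_C^2 .
\]
By Chebyshev's inequality, $N+\Phi\le(1+2\delta)u_C$ with probability at least $1-\delta$. This event is independent of the configuration drawn by $C$. On it, noise plus outside interference at every receiver of $C$ is at most
\[
(1+\delta)(1+2\delta)u_C+\delta u_C\le\xi_C ,
\]
so $C$ obtains the full value of its configuration.

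Finally, $Z_C/\xi_C=\chi_C(1+\delta)^{-2}(1+5\delta)^{-1}\ge(1-7\delta)\chi_C$. By concavity, the configuration has expected value at least $(1-7\delta)W_C(\chi_C)$. The expected weighted rate of $C$ is thus at least $(1-\delta)^2(1-7\delta)W_C(\chi_C)$. Summing over the cells proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

We use the quadratic Lyapunov function of \cite{TE}. In one super slot, let $A_i\le\Theta A_{\max}$ be the arrivals, $R_i=(\Theta-T_0)r_i$ the offered service, and $\hat R_i=\min\{q_i,R_i\}$ the departures. The new queue length is $q_i'=q_i-\hat R_i+A_i$. Checking the cases $\hat R_i=R_i$ and $\hat R_i=q_i$ gives
\[
(q_i-\hat R_i)^2\le q_i^2-2q_iR_i+2\Theta\rho_{\max}\hat R_i .
\]
Hence
\[
(q_i')^2-q_i^2\le-2q_i(R_i-A_i)+2\Theta\rho_{\max}\hat R_i+\Theta A_{\max}A_i .
\]
By Theorem~\ref{thm:main} and the assumption on $\lambda$,
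\[
\E\Big[\sum_iq_i(R_i-A_i)\,\Big|\,\mathbf q\Big]\ge\Theta\big((1-\varepsilon)^2-(1-3\varepsilon)\big)\OPT_\varepsilon(\mathbf q)\ge\varepsilon\Theta\,\OPT_\varepsilon(\mathbf q).
\]
Sum over the links and over $L$ super slots. Total departures are at most the initial backlog plus total arrivals, so
\[
\limsup_{L\to\infty}\frac1L\sum_{l<L}\E\,\OPT_\varepsilon(\mathbf q(l))\le\frac{(2\rho_{\max}+A_{\max})\Theta}{2\varepsilon}\sum_i\lambda_i .
\]
We have $\OPT_\varepsilon(\mathbf q)\ge\sum_i\lambda_iq_i$ because $\lambda\in\Lambda_\varepsilon$. We also have $\OPT_\varepsilon(\mathbf q)\ge\max_iq_i$, because any link can be served alone. Both claims follow. \qed

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

Choose $\varphi$ uniformly among the powers of $1/2$ in $[L^{\alpha-d},1]$. Their number is of order $\log n$. Given $\varphi$, let the $q_i$ be independent Bernoulli variables with mean $\varphi$.

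\emph{The optimum.} For a small constant $\eta>0$, activate each backlogged link independently with probability $\eta L^{\alpha-d}/\varphi$, and give it power $p=4\gamma_{\min}N$. Since $\sum_{j\ne i}g_{ji}=O(L^{d-\alpha})$, we have $\E I_i=O(\eta)p$. For small $\eta$, Markov's inequality gives $I_i\le p/(4\gamma_{\min})$ with probability at least $1/2$, independently of whether $i$ is active. In that case an active link $i$ has $\mathrm{SINR}_i\ge2\gamma_{\min}$. Silencing the other active links, we get $\E\,\OPT_1(\mathbf q)\ge\eta L^\alpha/2$.

\emph{The algorithm.} Fix its randomness, and let $p_i$ be the power of link $i$ when $q_i=1$. We may ignore links with $p_i=0$ and the power of links with $q_i=0$. Let $\Gamma=(2\sqrt d\,sL)^\alpha/\gamma_{\min}$, which is at least $2$ for large $L$. All distances are at most $2\sqrt d\,sL$, so $i$ can succeed only if $\sum_{j\ne i}q_jp_j\le\Gamma p_i$. Put
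\[
\psi_i=\sum_j\min\{1,p_j/(\Gamma p_i)\},
\]
including $j=i$. Markov's inequality and $1-e^{-x}\ge\min\{1,x\}/2$ give
\[
\Pr\Big(\sum_{j\ne i}q_jp_j\le\Gamma p_i\,\Big|\,\varphi\Big)\le e\prod_{j\ne i}\Big(1-\varphi\big(1-e^{-p_j/(\Gamma p_i)}\big)\Big)\le e^{2-\varphi\psi_i/2}.
\]
The sum of $\varphi e^{-\varphi\psi_i/2}$ over all powers $\varphi$ of $1/2$ is $O(1/\psi_i)$. Hence
\begin{equation}\label{blindsum}
\E\sum_iq_ir_i=O(1/\log n)\sum_i1/\psi_i .
\end{equation}

Group the links by $\lfloor\log_\Gamma p_i\rfloor$. Let $G_1,G_2,\dots$ be the nonempty groups in order of decreasing power, and let $n_l=|G_1|+\dots+|G_l|$. For $i\in G_l$ we have $\psi_i\ge\sum_{j\in G_l}p_j/(\Gamma p_i)$. So each group contributes at most $\Gamma$ to $\sum_i1/\psi_i$. For $l\ge3$ we also have $\psi_i\ge n_{l-2}$, so $G_l$ contributes at most $n_l/n_{l-2}-1$. Since $\min\{\Gamma,x\}\le\Gamma\log(1+x)/\log(1+\Gamma)$ for $x\ge0$,
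\[
\sum_i\frac1{\psi_i}\le2\Gamma+\frac\Gamma{\log(1+\Gamma)}\sum_{l\ge3}\log\frac{n_l}{n_{l-2}}\le2\Gamma+\frac{2\Gamma\log n}{\log(1+\Gamma)}=O(L^\alpha).
\]
Average \eqref{blindsum} over the randomness of the algorithm. This gives $\E\sum_iq_ir_i=O(1/\log n)\,\E\,\OPT_1(\mathbf q)$. Both sides vanish at $\mathbf q=0$, so the bound holds for some nonzero $\mathbf q$. \qed

\section{Proof of Theorem~\ref{thm:riesz}}\label{app:riesz}

\emph{Upper bound.} Fix $\eta>0$, and define a matrix on the links by
\[
K_{ij}=(sL)^{-\alpha}\big(\eta^2+|x_i-x_j|^2\big)^{-\alpha/2}.
\]
It is a mixture of Gaussian kernels, so it is positive semidefinite. For large $L$ we have $(|a_i-a_j|+1)^2\le|a_i-a_j|^2+(\eta sL)^2$, and hence $K_{ij}\le g_{ji}$ for $i\ne j$. If powers $p$ realize $\mathbf r\in\mathcal R_0$, then every active link satisfies
\[
r_i(Kp)_i\le r_i\big(1/\gamma_{m_i}+(\eta sL)^{-\alpha}\big)p_i\le\kappa_Lp_i,\qquad\kappa_L=\kappa+\rho_{\max}(\eta sL)^{-\alpha}.
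\]
By Lemma~\ref{lem:X}, $\mathbf r/\kappa_L$ lies in the set $\X$ of this matrix. By convexity, so does every point of $\Lambda_0/\kappa_L$. Thus, for every continuous $\phi\ge0$,
\[
\theta_L\sum_{i,j}K_{ij}\sqrt{f(x_i)f(x_j)}\,\phi(x_i)\phi(x_j)\le\kappa_L\sum_i\phi(x_i)^2 .
\]
Let $L\to\infty$ in these Riemann sums, and then let $\eta\to0$ by monotone convergence. This gives
\[
\limsup_{L\to\infty}\theta_Ls^{-\alpha}L^{d-\alpha}\,\langle\phi,G_f\phi\rangle\le\kappa\|\phi\|^2 .
\]
The operator $G_f$ is bounded and symmetric with a nonnegative kernel. So the supremum of $\langle\phi,G_f\phi\rangle/\|\phi\|^2$ over these $\phi$ is $\|G_f\|$.

\emph{Lower bound.} We use the Krein--Rutman theorem \cite{KR}: a compact operator on $C([0,1]^d)$ that maps every nonzero nonnegative function to a strictly positive one has a strictly positive eigenfunction with a positive eigenvalue. The operator $U\mapsto\int|\cdot-y|^{-\alpha}f(y)U(y)\,dy$ is compact, since for $\alpha<d$ it is a norm limit of operators with continuous kernels. Let $U>0$ be such an eigenfunction, with eigenvalue $\zeta$. Then $\sqrt f\,U$ is an eigenfunction of $G_f$, so $\zeta\le\|G_f\|$.

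Fix $\delta\in(0,1/3)$, and scale $U$ so that $\min U=N/\delta$. Take a scheme $(\gamma,\rho)$ with $\rho/\gamma=\kappa$. Activate link $i$ independently with probability
\[
\pi_i=(1-3\delta)\,s^\alpha L^{\alpha-d}f(x_i)/(\gamma\zeta),
\]
and give it power $\gamma U(x_i)$. It succeeds if $I_i\le(1-\delta)U(x_i)$.

The links with $|x_j-x_i|>\eta$ cause mean interference at most $(1-3\delta+o(1))U(x_i)$, uniformly in $i$, by the eigenvalue equation. For fixed $\eta$ and $\delta$, each of them contributes $O(L^{-\alpha})$, so the variance tends to zero. Their interference is therefore at most $(1-2\delta)U(x_i)$ with probability $1-o(1)$. The remaining links cause mean interference $O(\eta^{d-\alpha})U(x_i)$, with a constant that may depend on $f$. It exceeds $\delta U(x_i)$ with probability $O(\eta^{d-\alpha}/\delta)$.

Choose $\eta$ small and then $L$ large. Every link then has mean rate at least $(1-\delta)\pi_i\rho$. The mean rate vector lies in $\Lambda_0$, which is closed under decreasing coordinates toward zero. Hence $\theta_L\ge(1-4\delta)\kappa s^\alpha L^{\alpha-d}/\|G_f\|$ for all large $L$. The powers are bounded independently of $L$, and $\delta$ is arbitrary. \qed

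\end{document}
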